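# A Cube Law for the Two-Stage Adaptive Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage adaptive Metropolis algorithm screens proposals with a cheap surrogate, but learns its proposal covariance as if no surrogate were present. We ask how much accuracy is lost when the surrogate is poor. Let $L$ be the Lipschitz constant of the log ratio of target to surrogate, in units of the proposal. Existing comparison theorems give losses exponential in $L$. For unimodal or log-Lipschitz targets, we prove that every function bounded by one has asymptotic variance at most $A(1+L)^3/\Phi^2$. Here $\Phi$ is the conductance of the unscreened chain, and $A$ does not depend on the dimension. The bound is sharp jointly in $L$ and the dimension. The acceptance rate falls at most linearly in $L$, while the spectral gap can be exponentially small in $\sqrt d$ even for $L=1$. With $k$ screening stages the exponent three becomes $k+2$, up to a logarithmic factor.

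**Keywords:** Markov chain Monte Carlo, Two-stage Metropolis-Hastings, Delayed acceptance, Adaptive Metropolis, Asymptotic variance, Isoperimetry.

## 1 Introduction

The cost of a Metropolis sampler depends on how well its proposal fits the target and on how expensive the target is to evaluate. The adaptive Metropolis (AM) algorithm of Haario et al. (2001) addresses the first issue by learning the target covariance. The two-stage, or delayed-acceptance, algorithm (Christen and Fox 2005; Efendiev et al. 2006) addresses the second by testing each proposal against a surrogate $\pi^*$ before the target $\pi$ is evaluated. Mondal et al. (2021) combined them in the two-stage adaptive Metropolis (TSAM) algorithm, and compared it with AM empirically through effective draws per minute. The covariance that TSAM learns does not depend on $\pi^*$, so its steps do not shrink when the surrogate deteriorates. It is natural to ask what happens to the number of effective draws in that case.

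The available answers are either pessimistic or restricted to special models. Write $h=\log(\pi/\pi^*)$. The comparisons of Banterle et al. (2019) and Franks and Vihola (2020) use uniform bounds on density ratios, and so lose factors exponential in the oscillation of $h$. Sherlock and Lee (2022) showed that a random walk keeps a positive spectral gap when $h$ is Lipschitz. Their constant is exponential in the error across one proposal, which can be of order $L\sqrt d$. Sherlock et al. (2021) obtained a diffusion limit for product targets with random product errors. Kutri and Scheichl (2026) proved a mixing bound for a different, regularised sampler when the surrogate gradient is sufficiently accurate. We know of no dimension-free polynomial bound for an arbitrary Lipschitz error.

Theorem 1 gives such a bound, with exponent three. Informally, a move survives screening only if it changes $h$ by $O(1)$. This has probability about $1/L$, and the move then crosses the level sets of $h$ by about $1/L$ of a proposal step. Diffusion across those sets therefore slows by a factor $L\cdot L^2$. The difficulty is to show that no shape of error does worse. For the spectral gap some shapes do much worse, so a linear comparison of Dirichlet forms cannot give the result. We use an $L^1$ inequality for the Gaussian measure instead.

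Section 2 describes the sampler and the efficiency criterion. Section 3 proves the upper and lower bounds and transfers them to the adaptive algorithm. Section 4 treats examples, and Section 5 closes with a discussion.

## 2 Description of the algorithm and the efficiency criterion

Let $\pi$ be a probability density that is positive on a convex set $D\subset\mathbb R^d$ and zero elsewhere. We include the multi-stage extension suggested at the end of Mondal et al. (2021). Let $\pi_1,\dots,\pi_k$ be positive surrogates on $D$, and put $\pi_0=1$ and $\pi_{k+1}=\pi$. One iteration from $x=X_{t-1}$ consists of the following steps.

1. Draw $y\sim N(x,C_t)$, where $C_t=C_0$ for $t<t_0$ and
$$C_t=s_d\operatorname{cov}(X_0,\dots,X_{t-1})+s_d\epsilon I_d\qquad(t\ge t_0). \tag{2.1}$$
Here $\epsilon>0$, and the usual scale is $s_d=2.4^2/d$. Reject $y$ if $y\notin D$.

2. For $j=1,\dots,k+1$ in turn, let $y$ pass stage $j$ with probability
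$$\min\Big(1,\frac{\pi_j(y)\pi_{j-1}(x)}{\pi_j(x)\pi_{j-1}(y)}\Big).$$

3. Set $X_t=y$ if all stages are passed, and $X_t=x$ otherwise.

Put $h_j=\log(\pi_{j+1}/\pi_j)$ and $H=(h_1,\dots,h_k)$. TSAM is the case $k=1$, with $\pi_1=\pi^*$ and $H=h$. Let $Q_C$ be the kernel with the covariance frozen at $C$. Let $P_C$ be the Metropolis kernel with the same proposal, and $q_C$ the $N(0,C)$ density.

**Remark 1:** In stationarity, accepted Metropolis moves have density $J_P(x,y)=q_C(y-x)\min(\pi(x),\pi(y))$. Let $J_Q$ be the corresponding density for $Q_C$. The identity $\min(1,e^t)=e^{(t-|t|)/2}$ and the triangle inequality give
$$e^{-|H(x)-H(y)|_1}J_P(x,y)\le J_Q(x,y)\le q_C(y-x)\sqrt{\pi(x)\pi(y)}\,e^{-|H(x)-H(y)|_1/2}, \tag{2.2}$$
as well as $J_Q\le J_P$. For either kernel $R$, the Dirichlet form is
$$\mathcal E_R(g)=\tfrac12\iint(g(x)-g(y))^2J_R(x,y)\,dx\,dy.$$

**Remark 2:** Both $J_P$ and $J_Q$ are products of positive semidefinite kernels, namely $q_C(y-x)$ and kernels of the form $\min(r(x),r(y))$. Hence $P_C$ and $Q_C$ are reversible with spectrum in $[0,1]$ (compare Baxendale 2005; Sherlock and Lee 2022).

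**Remark 3:** For a stationary chain with kernel $R$, define
$$v_n(f,R)=\frac1n\operatorname{Var}\sum_{i=1}^nf(X_i),\qquad V_n(R)=\sup_{|f|\le1}v_n(f,R).$$
By Remark 2 these quantities increase with $n$, to limits $v_\infty$ and $V_\infty$. Thus $V_\infty$ measures the number of iterations per effective draw for the hardest bounded function.

**Remark 4:** Lipschitz constants refer to the norm $|C^{-1/2}x|$. If $C$ is $s_d$ times the target covariance, then $L=O(1)$ allows $h$ to change by order $\sqrt d$ over one target standard deviation.

## 3 Efficiency of the two-stage adaptive Metropolis algorithm

The conductance of the unscreened chain is
$$\Phi=\inf_{0<\pi(E)\le1/2}\frac1{\pi(E)}\int_E\int_{E^c}J_P(x,y)\,dy\,dx.$$
Let $S_u=\{\pi>u\}$ and let $|S_u|$ be its volume, so that $\int_0^\infty|S_u|\,du=1$. We work under either of two assumptions.

**(A1)** Every $S_u$ is convex. With $L(u)$ the largest Lipschitz constant of the $h_j$ on $S_u$, put
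$$\Lambda=\int_0^\infty(1+L(u))^{k+2}|S_u|\,du.$$

**(A2)** On $D$, the function $\log\pi$ is $K$-Lipschitz and each $h_j$ is $L$-Lipschitz. Put $\Lambda=(1+L)^{k+2}$.

Neither assumption requires the surrogates to be unimodal or close to $\pi$.

**Theorem 1.** *Assume (A1) or (A2). There is a constant $A$, depending only on $k$ under (A1) and only on $k,K$ under (A2), such that for all $n\ge1$*
$$V_n(Q_C)\le A\,\Lambda\,(\log en)^{(k-1)/2}\,\Phi^{-2}. \tag{3.1}$$
*In particular, if $k=1$ and $h$ is $L$-Lipschitz, then $V_\infty(Q_C)\le A(1+L)^3\Phi^{-2}$.*

*Proof.* We may assume $\Lambda<\infty$ and $\Phi>0$, and after a linear change of variables $C=I_d$. Let $\gamma=N(0,I_d)$. The symbol $\lesssim$ hides constants with the same dependence as $A$. It suffices to establish three facts.

(i) For $R=P_C$ or $Q_C$ and $1\le n\le\infty$, we have $W_n(R)/4\le V_n(R)\le3W_n(R)$, where
$$W_n(R)=\sup_g\frac{(\pi|g-\pi g|)^2}{\mathcal E_R(g)+\operatorname{Var}_\pi(g)/n}.$$
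The supremum is over nonconstant $g\in L^2(\pi)$, or equivalently over the bounded ones.

(ii) If $H:\mathbb R^d\to\mathbb R^k$ has $L$-Lipschitz components and $g$ is bounded, then
$$(\gamma|g-\gamma g|)^2\lesssim(1+L)^{k+2}(\log en)^{(k-1)/2}\big(\mathcal G_\gamma+\operatorname{Var}_\gamma(g)/n\big),$$
where
$$\mathcal G_\nu=\tfrac12\iint(g(x)-g(y))^2e^{-|H(x)-H(y)|_1}\nu(dx)\nu(dy).$$

(iii) There are a measure $M$ and probability densities $\nu_\omega$ such that
$$J_P(x,y)\le\int\nu_\omega(x)\nu_\omega(y)\,M(d\omega)\le2J_P(x,y). \tag{3.2}$$
Each $\nu_\omega$ is the image of $\gamma$ under a map $T_\omega$ with Lipschitz constant $\lesssim1$. The $h_j$ are $L_\omega$-Lipschitz on a set of full $\nu_\omega$-measure, and $\int(1+L_\omega)^{k+2}dM\le2\Lambda$.

To see that these suffice, let $g$ be bounded. Apply the definition of $\Phi$ to the level sets of $g$, and then use (3.2):
$$\frac\Phi2\,\pi|g-\pi g|\le\Phi\inf_c\pi|g-c|\le\frac12\iint|g(x)-g(y)|J_P\le\int\nu_\omega|g-\nu_\omega g|\,dM.$$
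For each $\omega$, extend the $h_j$ from the set in (iii) to $L_\omega$-Lipschitz functions on $\mathbb R^d$. Apply (ii) to $g\circ T_\omega$ and $H\circ T_\omega$. The Cauchy–Schwarz inequality in $\omega$ gives
$$\Phi^2(\pi|g-\pi g|)^2\lesssim\Lambda(\log en)^{(k-1)/2}\int\big(\mathcal G_{\nu_\omega}+\operatorname{Var}_{\nu_\omega}(g)/n\big)\,dM.$$
By (2.2) and (3.2), $\int\mathcal G_{\nu_\omega}dM\le2\mathcal E_Q(g)$. Also $\int\operatorname{Var}_{\nu_\omega}(g)\,dM\le2\mathcal E_P(g)\le2\operatorname{Var}_\pi(g)$. Now (i) yields (3.1).

**Verification of (i).** The variance $v_n(f,R)$ is the integral of
$$F_n(t)=1+2\sum_{j=1}^{n-1}(1-j/n)t^j$$
against the spectral measure of $\bar f=f-\pi f$ on $[0,1]$. Put $y=1/n+1-t$. Since $F_n\le\min(n,2/(1-t))$, we have $yF_n\le3$. Each summand with $j\le1/(2y)$ is at least $1/4$, so $yF_n\ge1/4$. Finally,
$$\langle\bar f,(1/n+I-R)^{-1}\bar f\rangle_\pi=\sup_g\frac{\langle f,g-\pi g\rangle_\pi^2}{\mathcal E_R(g)+\operatorname{Var}_\pi(g)/n}.$$
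Taking the supremum over $|f|\le1$ proves (i) for finite $n$. The case $n=\infty$ follows by monotonicity.

**Verification of (iii).** We slice the target and split the Gaussian step into two halves. These devices appear in Baxendale (2005) and, for slicing, in Rudolf and Ullrich (2018).

Let $\varphi$ be the $N(0,I_d/2)$ density. Put $\chi(t)=1_{\{t<1\}}$ under (A1) and $\chi(t)=\min(1,t^{-2})$ under (A2). For $\omega=(z,u)\in\mathbb R^d\times(0,\infty)$ define
$$\nu_\omega(x)=\zeta_\omega^{-1}\varphi(x-z)\chi(u/\pi(x))1_D(x),\qquad M(d\omega)=\zeta_\omega^2\,dz\,du.$$
Here $\zeta_\omega\le1$ is the normalising constant, and points with $\zeta_\omega=0$ are discarded. We have $\int\varphi(x-z)\varphi(y-z)\,dz=q_{I_d}(y-x)$ and
$$a\le\int_0^\infty\chi(u/a)\chi(u/b)\,du\le2a\qquad(0<a\le b).$$
This proves (3.2). With the first choice of $\chi$, the left inequality in (3.2) is an equality for every target.

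Since $\zeta_\omega^2\le\zeta_\omega$, the $u$-marginal of $M$ has density at most $\int_D\chi(u/\pi(x))\,dx$. This equals $|S_u|$ under (A1) and has integral $2$ under (A2). Taking $L_\omega=L(u)$ or $L_\omega=L$ gives the bound by $2\Lambda$.

For the maps we use Theorem 1.4 of Brigati and Pedrotti (2024), which extends Caffarelli (2000). It states that a density $e^{-U_1-U_2}$, with $U_1:\mathbb R^d\to\mathbb R\cup\{\infty\}$ being $a$-strongly convex and $U_2$ being $b$-Lipschitz, is the image of $\gamma$ under a map with Lipschitz constant
$$a^{-1/2}\exp\big(b^2/(2a)+2b/\sqrt a\big).$$
Under (A1) take $a=2$ and $b=0$. Under (A2) take $a=2$ and $b=2K$, because $-\log\chi(u/\pi)=2(\log u-\log\pi)_+$ extends from $D$ to a $2K$-Lipschitz function.

**Verification of (ii).** We use two standard facts (Ledoux 2001). A set $E$ with $\gamma(E)=p\le1/2$ has Gaussian perimeter $\gamma^+(E)\ge cp\sqrt{\log(e/p)}$, with $c>0$ universal. A $1$-Lipschitz function $\rho$ satisfies $\gamma(e^{t(\rho-\gamma\rho)})\le e^{t^2/2}$.

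*Step 1: a weighted isoperimetric inequality.* Let $\rho\ge0$ be $1$-Lipschitz with $\gamma\rho\le1$. We claim that every bounded Lipschitz $F$ satisfies
$$\inf_c\gamma|F-c|\lesssim\int\frac{|\nabla F|}{1+\rho}\,d\gamma. \tag{3.3}$$
For $E$ as above, Jensen's inequality on $E$ and the exponential moment bound give
$$\int_E(1+\rho)\,d\gamma\le p\big(2+\sqrt{2\log(1/p)}\big)\le b\,\gamma^+(E)$$
with a universal $b\ge1$. By the coarea inequality, $\gamma((1+\rho)\phi)\le b\,\gamma|\nabla\phi|$ for every Lipschitz $\phi\ge0$ with $\gamma(\phi>0)\le1/2$.

Suppose $F\ge0$ and $\gamma(F>0)\le1/2$. Taking $\phi=F/(2b+\rho)$ gives
$$\gamma F\le2b\,\gamma((1+\rho)\phi)\le2b^2\int\frac{|\nabla F|}{2b+\rho}\,d\gamma+\frac12\gamma F.$$
Absorb the last term. For general $F$, apply this to the positive and negative parts of $F$ minus a median. This proves (3.3).

*Step 2: averaging over the levels of $H$.* For the rest of the proof, $|\cdot|$ on $\mathbb R^k$ is the $\ell^1$ norm. Centre $H$ under $\gamma$ and put $\lambda=k(1+L)$. Then $\rho=|H|/\lambda$ satisfies the conditions of Step 1. Summing over sign vectors gives
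$$\gamma(e^{t|H|})\le2^ke^{t^2\lambda^2/2}\qquad(t\ge0). \tag{3.4}$$

The function $\kappa(a)=e^{-2|a|}$ is a probability density on $\mathbb R^k$, and
$$(\kappa*\kappa)(a)=\prod_j(\tfrac12+|a_j|)e^{-2|a_j|}\le e^{-|a|}.$$
Put $m(a)=\gamma(\kappa(H-a))$. Let $G(a)$ and $s(a)$ be the mean and standard deviation of $g$ under $\gamma_a=\kappa(H-a)\gamma/m(a)$. Writing $\mathcal G=\mathcal G_\gamma$, we have
$$\int m^2s^2\,da\le\mathcal G,\qquad\int ms^2\,da\le\operatorname{Var}_\gamma(g),\qquad m(a)s(a)^2\le e^{|a|+\lambda}\mathcal G. \tag{3.5}$$
The first inequality follows from the bound on $\kappa*\kappa$. The second is the law of total variance.

For the third, let $c$ be the mean of $g$ under the probability measure proportional to $e^{-|H|}\gamma$. Since $e^{-|H(x)-H(y)|}\ge e^{-|H(x)|}e^{-|H(y)|}$,
$$\mathcal G\ge\gamma(e^{-|H|})\,\gamma\big((g-c)^2e^{-|H|}\big)\ge e^{-\lambda}\gamma\big((g-c)^2e^{-|H|}\big).$$
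Now use $ms^2\le\gamma((g-c)^2\kappa(H-a))$ and $\kappa(H-a)\le e^{|a|-|H|}$.

*Step 3: smoothing $g$.* The function $G$ is locally Lipschitz, and for almost every $a$,
$$|\partial_jG(a)|=\big|\operatorname{Cov}_{\gamma_a}\big(g,\,2\operatorname{sgn}(h_j-a_j)\big)\big|\le2s(a).$$
Hence $F=(\kappa*G)\circ H$ is bounded and Lipschitz, with
$$\gamma|g-F|\le\int ms\,da,\qquad|\nabla F|\le2\lambda\,(\kappa*s)\circ H.$$
Put $w(a)=(1+|a|/\lambda)^{-1}$. By (3.3),
$$\gamma|g-\gamma g|\lesssim\int ms\,da+\lambda\int s(a)\,\gamma\big(\kappa(H-a)w(H)\big)\,da.$$

We have $w(H)\le5w(a)$ unless both $|a|>4\lambda$ and $|H|<|a|/4$. For $|a|>4\lambda$, put $p(a)=\gamma(\kappa(H-a)1_{\{|H|<|a|/4\}})$. Then $p\le m$ and $p\le e^{-3|a|/2}$, so (3.5) gives
$$ps\le\sqrt p\,\sqrt{ms^2}\le e^{\lambda/2-|a|/4}\sqrt{\mathcal G}\le e^{-|a|/8}\sqrt{\mathcal G}.$$
Therefore
$$\gamma|g-\gamma g|\lesssim\lambda\sqrt{\mathcal G}+\int(1+\lambda w)\,ms\,da. \tag{3.6}$$

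*Step 4: integrating over the levels.* Let $r=\min(\lambda,\sqrt{\log en})\ge1$. On $\{|a|\le8\lambda r\}$ we have $\lambda w\ge1/9$, and
$$\int_{|a|\le8\lambda r}w^2\,da\lesssim\lambda^k\int_0^{8r}\frac{t^{k-1}}{(1+t)^2}\,dt\lesssim\lambda^kr^{k-1}.$$
By Cauchy–Schwarz and the first part of (3.5), this region contributes $\lesssim(\lambda^{k+2}r^{k-1}\mathcal G)^{1/2}$ to (3.6).

On $\{|a|>8\lambda r\}$ use $1+\lambda w\le2\lambda$. Suppose first that $r=\lambda$. By (3.4), $m(a)\le2^ke^{2\lambda^2-2|a|}$. The third part of (3.5) then gives
$$ms\le2^{k/2}e^{2\lambda^2-|a|/2}\sqrt{\mathcal G}\le2^{k/2}e^{-|a|/4}\sqrt{\mathcal G},$$
so the contribution is $\lesssim\lambda\sqrt{\mathcal G}$.

Suppose instead that $r<\lambda$. The function $m$ is the density of $H$ plus independent noise with density $\kappa$. Chernoff's bound with $t=r/\lambda\le1$ gives
$$\int_{|a|>8\lambda r}m\,da\le4^ke^{r^2/2-8r^2}\le4^k/n.$$
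By Cauchy–Schwarz and the second part of (3.5), the contribution is $\lesssim\lambda(\operatorname{Var}_\gamma(g)/n)^{1/2}$. Squaring (3.6) proves (ii). ∎

For log-concave targets, the theorem bounds the loss of effective draws relative to the unscreened sampler.

**Corollary 1.** *Let $\pi$ be log-concave, $k=1$, and $h$ be $L$-Lipschitz. Suppose $P_C$ accepts with probability at least $\alpha_0>0$ from every point of $D$. Then, with a universal constant $A$,*
$$V_\infty(P_C)\le V_\infty(Q_C)\le A\,\alpha_0^{-4}(1+L)^3\,V_\infty(P_C).$$

*Proof.* The left inequality is Peskun's ordering (Tierney 1998). For the right one, take $C=I_d$. Let $\psi$ be the Cheeger constant of $\pi$, the largest number with $\psi\inf_c\pi|g-c|\le\pi|\nabla g|$ for all Lipschitz $g$. A standard argument (see Andrieu et al. 2024) gives
$$\Phi\ge\alpha_0^2\min(1,\psi)/16. \tag{3.7}$$

We recall that argument. Suppose $|x-y|\le\alpha_0$ and $\pi(x)\ge\pi(y)$. The two proposal laws are within $\alpha_0/2$ in total variation, and any point is accepted from $y$ at least as readily as from $x$. Hence $P_C(x,\cdot)$ and $P_C(y,\cdot)$ share mass at least $\alpha_0/2$.

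Given $E$ with $\pi(E)\le1/2$, let $E_1\subset E$ and $E_2\subset D\setminus E$ consist of the points that cross to the other side with probability less than $\alpha_0/4$. These sets are at distance at least $\alpha_0$. With $E_3=D\setminus(E_1\cup E_2)$, the flow out of $E$ is at least $\alpha_0\pi(E_3)/8$. If $\min(\pi(E_1),\pi(E_2))\le\pi(E)/2$, then $\pi(E_3)\ge\pi(E)/2$. Otherwise the function $\min(1,\operatorname{dist}(\cdot,E_1)/\alpha_0)$ shows that $\pi(E_3)\ge\alpha_0\psi\pi(E)/2$. This proves (3.7).

Milman (2009) proved that for log-concave $\pi$ some $1$-Lipschitz $g$ has $\pi|g-\pi g|\ge c/\psi$, with $c>0$ universal. By the construction in (iii), $\mathcal E_P(g)=\int\operatorname{Var}_{\nu_\omega}(g)\,dM\le1/2$. Fact (i) gives $V_\infty(P_C)\ge c^2/(2\psi^2)$, and Remark 2 gives $V_\infty(P_C)\ge1$. Thus $\Phi^{-2}\lesssim\alpha_0^{-4}V_\infty(P_C)$, and Theorem 1 applies. ∎

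The next result shows that the exponent cannot be lowered. It needs neither (A1) nor (A2).

**Theorem 2.** *(a) Let $\pi$ have finite variance, let $e_1,\dots,e_k$ be orthonormal, and let $h_j(x)=L\,e_j^TC^{-1/2}x$ up to additive constants. With $g(x)=e_1^TC^{-1/2}x$ and $1\le n\le\infty$,*
$$V_n(Q_C)\ge\frac14\cdot\frac{(\pi|g-\pi g|)^2}{\min\{1,(2/L)^{k+2}\}+\operatorname{Var}_\pi(g)/n}.$$

*(b) Let $k=1$ and let $h$ be any measurable function. Suppose $\pi(h\le a_1)\ge p$ and $\pi(h\ge a_2)\ge p$, where $\Delta=a_2-a_1>0$. With $B=\int\sqrt{\pi(x)}\,dx$,*
$$V_\infty(Q_C)\ge p^2\max\Big\{\frac{\Delta^2}5,\ \frac{\Delta^3}{2048\,q_C(0)B^2}\Big\}.$$

*Proof.* Both parts use fact (i), which holds for every target, and the upper bound in (2.2).

For (a), use $\sqrt{\pi(x)\pi(y)}\le(\pi(x)+\pi(y))/2$ and symmetry. With independent standard normal $Z_j$,
$$\mathcal E_Q(g)\le\tfrac12\,\mathbb E\big[Z_1^2e^{-L(|Z_1|+\dots+|Z_k|)/2}\big]\le\min\{1,(2/L)^{k+2}\}.$$
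The second entry of the minimum comes from bounding each normal density by $1/2$.

For (b), take $E\subset[a_1,a_2]$, and put $\phi(t)=|E\cap(-\infty,t]|$ and $g=\phi\circ h$. Then $\pi|g-\pi g|\ge p|E|$. The choice $E=[a_1,a_2]$ gives $\mathcal E_Q(g)\le\frac12\sup_{t\ge0}t^2e^{-t/2}=8e^{-2}$, which proves the quadratic bound.

For the cubic bound, assume $B<\infty$. Since $te^{-t/4}\le2$, every $E$ satisfies
$$(\phi(t)-\phi(t'))^2e^{-|t-t'|/2}\le2\int_Ee^{-|t-a|/4}e^{-|t'-a|/4}\,da.$$
It follows that
$$\mathcal E_Q(g)\le q_C(0)\int_Eb(a)^2\,da,\qquad b(a)=\int_D e^{-|h(x)-a|/4}\sqrt{\pi(x)}\,dx.$$
Because $\int b=8B$, the set $E=\{a\in[a_1,a_2]:b(a)\le16B/\Delta\}$ has $|E|\ge\Delta/2$. This choice gives $W_\infty(Q_C)\ge p^2\Delta^3/(512\,q_C(0)B^2)$. ∎

The acceptance rate reveals only one of the three powers. The following bound is in the spirit of the inequalities of Alon and Yuster (1995) for differences of independent copies.

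**Proposition 1.** *Let $k=1$, and let $\bar\alpha_P,\bar\alpha_Q$ be the stationary acceptance rates. Let $\delta=\mathbb E|h(Y)-h(X)|$, where $(X,Y)$ has density $J_P/\bar\alpha_P$. For every target and surrogate,*
$$\bar\alpha_Q\ge\frac{\bar\alpha_P}{e(1+\delta)}.$$
*Under (A1) with $h$ being $L$-Lipschitz, $\delta\le L$.*

*Proof.* By the equality case of (3.2), $(X,Y)$ is a mixture of independent identically distributed pairs. So $\xi=h(Y)-h(X)$ has a nonnegative characteristic function. Its integral against the Cauchy density $c_\theta$ of scale $\theta$ equals $\mathbb Ee^{-\theta|\xi|}$. For $\theta\le1$ we have $c_1\ge\theta c_\theta$. By (2.2) and Jensen's inequality,
$$\bar\alpha_Q/\bar\alpha_P\ge\mathbb Ee^{-|\xi|}\ge\theta\,\mathbb Ee^{-\theta|\xi|}\ge\theta e^{-\theta\delta}.$$
Take $\theta=1/(1+\delta)$. The last assertion follows from $2\operatorname{Var}_{\nu_\omega}(h)\le L^2$. ∎

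We now return to the adaptive algorithm. Let $\Sigma$ be the covariance of $\pi$, and put $C_\infty=s_d(\Sigma+\epsilon I_d)$.

**Theorem 3.** *Let $D$ and $\pi$ be bounded, and let $h$ be Lipschitz on $D$. For every bounded measurable $f$, the TSAM chain satisfies*
$$n^{-1/2}\sum_{i=1}^n\big(f(X_i)-\pi f\big)\Rightarrow N\big(0,v_\infty(f,Q_{C_\infty})\big).$$
*Suppose also that (A1) or (A2) holds and that $\pi^*\propto\pi e^{-\beta h_0}$, where $h_0$ is any fixed nonconstant Lipschitz function on $D$. Then $V_\infty(Q_{C_\infty})/\beta^3$ stays between two positive constants for all $\beta\ge1$.*

*Proof.* We use Theorem 9 and Lemmas 16 and 18 of Laitinen and Vihola (2024). Suppose the kernels are simultaneously uniformly ergodic and Lipschitz in the parameter in total variation, and the parameter moves by $O(1/t)$ at step $t$. Then the strong law holds for bounded functions. If the parameter also converges almost surely to a constant, the central limit theorem holds with the variance of the limiting kernel.

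Here the matrices $C_t$ lie in a compact convex set of positive definite matrices, and $\|C_{t+1}-C_t\|=O(1/t)$. On this set $C\mapsto q_C$ is Lipschitz in $L^1$, so $C\mapsto Q_C$ is Lipschitz in total variation. Also $q_C(y-x)\ge q_{\min}>0$ on $D\times D$, and (2.2) gives
$$Q_C(x,dy)\ge\frac{q_{\min}e^{-\operatorname{osc}h}}{\sup\pi}\,\pi(y)\,dy.$$
The strong law therefore holds. It implies $C_t\to C_\infty$ almost surely, and the central limit theorem follows.

The matrix $C_\infty$ does not depend on $\beta$. The same minorisation with $h=0$ shows that $\Phi>0$, so Theorem 1 gives the upper bound. The lower bound is Theorem 2(b), with $p$ fixed and $\Delta$ proportional to $\beta$. ∎

## 4 Applications of the cube law

In this section $\asymp$ and $\lesssim$ hide universal constants.

### 4.1 Multivariate distributions

#### 4.1.1 A normal target with a shifted surrogate

Let $\pi$ be $N(0,I_d)$ restricted to a centred ball of radius at least $\sqrt d$, possibly infinite. Let $C=\ell^2I_d/d$ with $0<\ell\le4$. Take the surrogate $N(\mu,I_d)$ with $|\mu|=\beta\sqrt d$, so that $h$ is linear and $L=\beta\ell$. We claim that, for all $d$, $\beta$ and $\ell$,
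$$V_\infty(Q_C)\asymp\frac d{\ell^2}(1+\beta\ell)^3. \tag{4.1}$$

First, $\alpha_0$ is bounded below by a universal constant. Write $x=re$ with $|e|=1$, and $y=x+\ell Z/\sqrt d$. For large $d$, the event $\{e^TZ\le-8,\ |Z|^2\le2d\}$ has probability bounded below. On this event $|y|\le r$ if $r\ge\sqrt d/2$, and $|y|^2\le r^2+32\le d$ otherwise. For the finitely many remaining $d$, use the event $|Z+e/8|\le1/8$, on which $|y|\le\max(r,1)$.

Since $\pi$ is a $1$-Lipschitz image of $\gamma$, its Cheeger constant in proposal units is at least a constant times $\ell/\sqrt d$. Thus (3.7) gives $\Phi^{-2}\lesssim d/\ell^2$, and Theorem 1 gives the upper bound in (4.1). The ball has Gaussian measure at least $1/2$, so every one-dimensional marginal of $\pi$ has density at most one. Hence $\pi|g-\pi g|\ge\sqrt d/(4\ell)$ in Theorem 2(a), which gives the lower bound.

For a finite radius, $s_d=2.4^2/d$ and $\epsilon\le1$, TSAM converges to a scale $\ell\asymp1$. For $\beta\ge1$ it therefore needs order $d\beta^3$ iterations per effective draw. The scale $\ell=1/\beta$ needs only order $d\beta^2$, and by Theorem 2(b) no covariance achieves a smaller order. Learning the target covariance thus loses a factor of order $\beta$ against the best tuning.

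#### 4.1.2 Comparison with the spectral gap

Take the untruncated normal target and $\ell=2.4$. For $h(x)=|C^{-1/2}x|$ we have $L=1$, so $V_\infty(Q_C)\lesssim d$. From the origin, however, a proposal passes the first stage with probability at most
$$\mathbb Ee^{-|Z|}\le e^{1/2-\sqrt{d-1}}.$$
Testing with indicators of small balls around the origin bounds the spectral gap by the same quantity. So Theorem 1 does not extend to all functions of unit variance.

Next take $\pi^*=N(0,(1+\beta)^{-1}I_d)$ with $\beta>0$. For $d=1$ this is the example of Banterle et al. (2019), which has no spectral gap (Sherlock and Lee 2022). The sets $S_u$ are balls, and their squared radius $r^2$ has the $\chi^2_{d+2}$ law under $|S_u|\,du$. Since $L(u)=\beta\ell r/\sqrt d$, Theorem 1 still gives $V_\infty(Q_C)\lesssim d(1+\beta)^3$.

#### 4.1.3 The t and banana-shaped distributions

Mondal et al. (2021) truncate both targets to a box and use normal surrogates. The t density satisfies (A1), the banana-shaped density satisfies (A2), and in both cases $h$ is Lipschitz. Theorems 1 and 3 therefore apply.

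Some condition on the target is necessary. Let $\pi$ be uniform on $[0,1]\cup[2,3]$ and $C=1$, with $h=0$ on one interval and $h=L$ on the other. Then (2.2) and fact (i) show that $V_\infty(Q_C)$ grows at least as fast as $e^{L/2}$.

### 4.2 Subsampled likelihoods for tall data

A logistic regression posterior with a normal prior is log-concave. The error of a subsampled log-likelihood is a finite linear combination of Lipschitz functions, so Theorem 1 applies to the frozen kernel.

The dependence on the subsample size is explicit for a normal mean. Take $N$ observations from $N(\theta,I_d)$ and a flat prior. Let the surrogate log-likelihood be $N/n_0$ times that of a fixed subsample of size $n_0\le N/2$. After standardisation this is Section 4.1.1, with
$$\beta^2\sim(N/n_0-1)\,\chi^2_d/d.$$
With $C=(2.4^2/d)\Sigma$, (4.1) shows that $V_\infty$ is typically of order $d(N/n_0)^{3/2}$. Subsampling reduces the cost of an iteration by at most the factor $N/n_0$. In this model a very small subsample therefore increases the total cost per effective draw.

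### 4.3 Multi-stage screening

Take the normal target with $\ell=2.4$, and $k\le d$ surrogates whose successive errors are linear in orthogonal directions. Theorems 1 and 2(a) give, for $L\ge1$,
$$c_k\min\{n,\,dL^{k+2}\}\le V_n(Q_C)\le A_k\,dL^{k+2}(\log en)^{(k-1)/2}.$$
Each additional screening stage can thus cost one more power of $L$. Up to the logarithm, no Lipschitz errors cost more.

## 5 Discussion and conclusion

For bounded functions, a poor surrogate slows the two-stage adaptive Metropolis algorithm by a cubic factor, with a constant free of the dimension. This loss is far smaller than earlier comparison bounds allow, but larger than the acceptance rate suggests. In the shifted normal example the acceptance rate falls by at most order $\beta$, the best tuning loses order $\beta^2$, and covariance adaptation loses order $\beta^3$. This supports adapting the proposal scale to the surrogate as well as to the target.

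The constants have not been optimised. For the adaptive chain itself our results are asymptotic and assume bounded support. For $k\ge2$ we have not determined whether the logarithm in (3.1) is needed.
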